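# WHICH INFLUENCE GRAPHS CAN BE LEARNED? A DICHOTOMY FOR STATE-COUPLED DEC-POMDPS WITH UNKNOWN SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study factored DEC-POMDPs in which each agent's hidden state is driven by the hidden states and actions of its parents in a known influence graph. Each agent observes its own state through an unknown $\alpha$-weakly revealing sensor. We determine exactly which families of graphs can be learned from a number of episodes polynomial in the number of agents, the horizon, the local alphabet sizes and $1/\alpha$. For both global and local optimality, they are the families in which every agent has boundedly many ancestors. Equivalently, they are the families on which the team value always decomposes into terms that each involve boundedly many agents' policies.

On graphs that are strongly connected, symmetric or of in-degree one, we also find the exponent up to a constant factor. If the largest ancestor set has size $k$, larger than an absolute constant, the worst-case complexity is $\alpha^{-\Theta(k)}$ for constant alphabets and small $\alpha$. It is $S^{\Theta(k)}$ for a constant $\alpha$ and large alphabet size $S$. These lower bounds need a horizon at least polynomial in $k$, and either $S$ or $1/\alpha$ at least polynomial in $k$.

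## 1 INTRODUCTION

A team of $n$ agents has exponentially many joint states, actions and observations, so learning to control it requires structure. Two kinds of structure are commonly used. *Sparsity* means that each agent is directly influenced by few others. *Value decomposition*, the idea behind VDN and QMIX (Sunehag et al., 2017; Rashid et al., 2018), means that the team value splits into terms that each involve few agents.

The paper *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*, cited below as [PL], connects the two. It proves a value decomposition over the ancestor sets of an influence graph. It then gives a regret bound that is exponential only in the in-degree, however large the ancestor sets are. This parallels the theory of factored MDPs, and suggests that sparsity and informative local sensors suffice to break the curse of multiagency.

However, [PL] lets agents influence one another only through their actions. In queueing networks, power grids and robot teams, hidden states also interact. We allow this and ask for which graphs efficient learning remains possible.

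**Our Contribution**: Throughout, transitions and sensors are unknown, and each sensor is weakly revealing for its own agent's state.

1. We classify all families of influence graphs. A family is learnable from polynomially many episodes if and only if it has value decomposition of bounded order. The criterion is the same for global and local optimality (Theorem 3.1).
2. We give an algorithm whose exponent is the size of the largest ancestor set (Theorem 4.1).
3. On every graph with a directed walk through $\ell$ distinct agents, for $\ell$ large, we prove a lower bound with exponent $\Omega(\ell)$. It holds for long enough horizons, either with constant alphabets and polynomially small $\alpha$, or with constant $\alpha$ and polynomially large alphabets (Theorem 5.1).
4. The two exponents match on strongly connected graphs, symmetric graphs and graphs of in-degree one (Corollary 5.1). In these regimes, even a directed path has the same exponent as an unstructured joint model, up to a constant factor.

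The third item is the main technical contribution. The algorithm adapts known methods.

## 2 RELATED WORK

**Learning POMDPs** General POMDPs contain combination locks and need exponentially many episodes (Krishnamurthy et al., 2016). Weakly revealing POMDPs are learnable in polynomially many (Jin et al., 2020; Liu et al., 2022a). Our upper bound applies the observable-operator analysis of Jin et al. (2020) to each ancestor set. Different hidden models can produce the same observations, because they can be related by a change of basis (Ito et al., 1992); see Shaw et al. (2026) for a recent POMDP example. Our lower bound builds such changes of basis locally.

**Learning DEC-POMDPs** Liu et al. (2022b) give bounds polynomial in the joint parameters, which here means $(SAO/\alpha)^{O(n)}$. Liu and Zhang (2023) obtain quasi-polynomial bounds under information sharing, also in the joint parameters. The closest work is [PL]. Jordan and Kamgarpour (2026) likewise avoid exponential dependence on $n$, for decoupled state dynamics.

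**Learning Factored Models** With observed states, bounded in-degree suffices (Kearns and Koller, 1999; Osband and Van Roy, 2014). Katt et al. (2018) give Bayesian methods for factored POMDPs. Our hard instances borrow secret sharing and pairwise masks from private circuits (Ishai et al., 2003). Their alternation of AND and OR gates is related to the amplification of Valiant (1984). Proposition 5.1 is a lock in the style of latent MDPs (Kwon et al., 2021).

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARY

**State-Coupled Model:** Let $G$ be a directed graph on $[n]$. The set $\overline{\mathsf{pa}}(m)$ consists of $m$ and its in-neighbors. The set $\overline{\mathsf{an}}(m)$ consists of $m$ and all vertices with a directed path to $m$.

At each step $h\in[H]$, each agent has at most $S$ states, $A$ actions and $O$ observations. These sets may depend on the step. Initial states are independent, and

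$$\mathbb T_h(\mathbf s'\mid \mathbf s,\mathbf a)=\prod_{m}\mathbb T_{h,m}\big(s'_m\mid s_{\overline{\mathsf{pa}}(m)},a_{\overline{\mathsf{pa}}(m)}\big),\qquad \mathbb O_h(\mathbf o\mid\mathbf s)=\prod_m\mathbb O_{h,m}(o_m\mid s_m).$$

The factored model of [PL] is the case in which $\mathbb T_{h,m}$ ignores the parents' states.

A *decentralized policy* $\boldsymbol\pi=(\pi_m)_m$ lets each agent act on its own history. Its value is $V^{\boldsymbol\pi}=\mathbb E_{\boldsymbol\pi}\sum_{h,m}r_{h,m}(o_{h,m})$, with rewards in $[0,1]$.

**Assumption 3.1** (Local weak revealing). *For all $h,m$ and all vectors $f$, $\|\mathbb O_{h,m}f\|_2\ge\alpha\|f\|_2$. We write this as $\sigma_{\min}(\mathbb O_{h,m})\ge\alpha$.*

**Learning Target:** A decentralized policy is *$\epsilon$-globally optimal* if no decentralized policy improves its value by more than $\epsilon$. It is *$\epsilon$-locally optimal* if no change by a single agent does so.

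The learner knows $G$, the alphabets, the rewards and $\alpha$, and sees all observations and actions. Let $K_G^{\rm glob}(S,A,O,H,\alpha)$ be the least number of episodes with which some learner returns a $\frac18$-globally optimal policy, with probability at least $\frac34$, on every instance. Define $K^{\rm loc}_G\le K^{\rm glob}_G$ similarly. Our lower bounds hold even if the learner explores with centralized policies.

A family $\mathcal G$ is *efficiently learnable* for an objective if one polynomial in $(n,S,A,O,H,1/\alpha)$ bounds the corresponding $K_G$ for all $G\in\mathcal G$.

**Additional Notations:** We use three graph parameters:

- $k(G)=\max_m|\overline{\mathsf{an}}(m)|$;
- $d(G)$, the maximum in-degree;
- $\ell(G)$, the largest number of distinct vertices on a directed walk.

Every ancestor is reached by a path with fewer than $\ell$ edges, so

$$\max\{\ell,d+1\}\le k\le(d+1)^{\ell-1}.\tag{1}$$

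Stochastic matrices act on column vectors. For a matrix, $\|\cdot\|_1$ is the induced $\ell_1$ norm.

### 3.2 VALUE DECOMPOSITION AND THE DICHOTOMY

**Definition 3.1.** *$G$ has value decomposition of order $k$ if, in every instance on $G$, the map $\boldsymbol\pi\mapsto V^{\boldsymbol\pi}$ is a sum of functions that each depend on the policies of at most $k$ agents.*

This is the policy-level form of Proposition 4.1 in [PL]. We do not condition on joint histories, because a descendant's observations can now carry information about an ancestor's state.

**Proposition 3.1.** *The least order of value decomposition of $G$ is $k(G)$.*

**Theorem 3.1** (Dichotomy). *There is an absolute constant $\alpha_0>0$ such that the following are equivalent for every family $\mathcal G$ of directed graphs, in the state-coupled model under Assumption 3.1.*

1. *The graphs in $\mathcal G$ have value decomposition of bounded order.*
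2. *$\mathcal G$ is efficiently learnable for global optimality.*
3. *$\mathcal G$ is efficiently learnable for local optimality.*
4. *$\mathcal G$ is efficiently learnable for local optimality when $A=2$ and $\alpha=\alpha_0$.*

The theorem follows from the bounds in the next two sections (Appendix C.2).

## 4 LEARNING DEC-POMDP WITH VALUE DECOMPOSITION

**Algorithm Description:** Under a decentralized policy, each set $U=\overline{\mathsf{an}}(m)$ evolves as a POMDP of its own. Algorithm 1 learns each of these POMDPs uniformly over policies, and then plans jointly. Its tolerance $\xi$ is set in Appendix A.2.

---

**Algorithm 1** Model elimination on ancestor sets

1. For each $m\in[n]$, let $\mathcal B_m$ be the set of all models on $U=\overline{\mathsf{an}}(m)$ that satisfy Assumption 3.1.
2. For each $m$, repeat the following while some decentralized policy $\pi$ makes the trajectory laws of two models in $\mathcal B_m$ differ by more than $\epsilon/(2nH)$ in total variation:
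   - For every step $h$ and all joint actions $a',a$ of $U$, follow $\pi$ before step $h-1$, then play $a'$ and $a$.
   - Repeat each such experiment to estimate the law of $(o_{h-1,U},o_{h,U},o_{h+1,U})$ within $\xi$ in $\ell_1$.
   - Remove every model whose prediction differs from an estimate by more than $\xi$.
3. Pick any $\hat\theta_m\in\mathcal B_m$. Return a decentralized policy that maximizes the sum over $m$ of agent $m$'s expected reward under $\hat\theta_m$.

---

**Theorem 4.1.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-globally optimal policy. It executes only decentralized policies, and the number of episodes is at most*

$$(SAO/\alpha)^{O(k(G))}\cdot\mathrm{poly}\big(n,H,1/\epsilon,\log(1/\delta)\big).$$

**Remark 4.1.** The guarantee is statistical. We make no claim about running time.

## 5 HARDNESS RESULTS WITHOUT VALUE DECOMPOSITION

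By (1), a large ancestor set forces a long walk or a large in-degree. We treat the two cases in turn.

### 5.1 HARDNESS RESULT FOR LONG WALKS

**Theorem 5.1.** *There are absolute constants $c,C,S_0,\alpha_0>0$ with the following property. Let $\ell=\ell(G)\ge C$, let $X\ge\ell^C$ be an integer, and let $H\ge\ell^C\log X$ and $A=2$. Then*

$$K_G^{\rm loc}\ \ge\ X^{c\ell}$$

*in each of the following regimes:*

*(a) $S=O=S_0$ and $\alpha=1/X$;*

*(b) $S=O=X$ and $\alpha=\alpha_0$.*

*In the hard instances only one agent has a choice of action.*

**Technical Challenge and Insights:** It is easy to hide a random bit from local sensors by splitting it into shares. A lower bound must hide a bit $g$ of the *model*. That bit enters through a local transition whose input and output are both sensed in every episode.

We build two realizations, or *modes*, of a small circuit, with exactly the same observation law. Their typical hidden trajectories differ. The sensors compensate for this difference on a few unusual states, which we call *tagged*.

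Reading the hidden bit in the same way in both modes would expose the compensation. We therefore make the tags extremely rare first. A carrier, called a *broom*, travels along the walk, removes tags of one type and deposits two new shares. Every gate it applies is stochastic in both modes and preserves their exact equivalence. After $\Theta(\ell)$ sweeps, a tag survives with probability $X^{-\Omega(\ell)}$. The bit is then stored in the product of the shares, where it can serve as one digit of a password.

**Corollary 5.1.** *Suppose that $G$ is strongly connected, is symmetric, or has in-degree at most one. Let $k=k(G)\ge C$, $X\ge\max\{n,k^C\}$, $H=\lceil k^C\log X\rceil$ and $A=2$. In both regimes of Theorem 5.1, $K_G^{\rm loc}$ and $K_G^{\rm glob}$ are $X^{\Theta(k)}$.*

*Proof.* In these graphs a single walk covers each ancestor set, so $\ell=k$. Apply Theorems 4.1 and 5.1. $\square$

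### 5.2 HARDNESS RESULT FOR LARGE IN-DEGREE

Theorem 4.2 of [PL] shows that a large in-degree makes global optimality hard. With state coupling, local optimality is hard as well.

**Proposition 5.1.** *Let $d=d(G)\ge1$, $S=O\ge2$, $A=2$, $\alpha=1$ and $H\ge\lceil d\log_2S\rceil+1$. Then $K_G^{\rm loc}\ge S^{d/2}/4-1$.*

## 6 CONCLUSION AND DISCUSSION

**Conclusion and Summary**: When hidden states interact and sensors are unknown, a family of influence graphs permits polynomial sample complexity exactly when it guarantees value decomposition of bounded order. In particular, the restriction to action coupling in [PL] cannot be removed, even on a directed path.

**Open Directions**: Theorem 5.1 does not settle the case in which $S$, $O$ and $\alpha$ are all constant while $n$ grows. For general graphs, we locate the exponent only between $\Omega(\ell+d)$ and $O(k)$. Finally, one can allow some edges to carry only actions. Theorem 5.1 still applies to walks along the state-carrying edges, but we do not classify all such mixed graphs.

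## REFERENCES

- [PL] *Provable learning for DEC-POMDPs: factored models and memoryless agents.* Manuscript.
- Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.
- H. Ito, S. Amari, K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. IEEE Trans. Information Theory, 1992.
- C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
- P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
- S. Katt, F. Oliehoek, C. Amato. Bayesian reinforcement learning in factored POMDPs. arXiv:1811.05612, 2018.
- M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. IJCAI, 1999.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
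- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022a.
- Q. Liu, C. Szepesvári, C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. NeurIPS, 2022b.
- X. Liu, K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.
- I. Osband, B. Van Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
- T. Rashid et al. QMIX: monotonic value function factorisation for deep multi-agent reinforcement learning. ICML, 2018.
- S. Shaw, T. Manderson, C. Kessens, N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.
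- L. Valiant. Short monotone formulae for the majority function. Journal of Algorithms, 1984.

# Appendix

## A SUPPLEMENTARY DETAILS FOR SECTIONS 3 AND 4

### A.1 PROOF FOR PROPOSITION 3.1

The set $\overline{\mathsf{an}}(m)$ is closed under taking parents. Hence agent $m$'s expected reward depends only on the policies in this set, which gives order $k=k(G)$.

Conversely, choose $m$ with $|\overline{\mathsf{an}}(m)|=k$. Use binary actions, noiselessly observed binary states and a fixed initial state. Set $s_{2,i}=a_{1,i}$, and set $s_{h+1,i}=\min_{j\in\overline{\mathsf{pa}}(i)}s_{h,j}$ for $h\ge2$. Let $s_{k+1,m}$ be the only reward. Then

$$V^{\boldsymbol\pi}=\prod_{i\in\overline{\mathsf{an}}(m)}\mathbb P(a_{1,i}=1).$$

Its mixed difference in these $k$ agents' policies is nonzero. That difference vanishes for every function of fewer than $k$ policies. $\square$

### A.2 PROOF FOR THEOREM 4.1

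Fix $U=\overline{\mathsf{an}}(m)$ and consider the POMDP on $U$. Its emission matrices satisfy $\sigma_{\min}\ge\alpha^k$, so $\|\mathbb O_h^\dagger\|_1\le L:=S^{k/2}\alpha^{-k}$. Add dummy steps $-1$, $0$ and $H+1$, each with one state, action and observation. Let $h$ range over $0,\dots,H$. Set

$$\epsilon'=\frac{\epsilon}{2nH},\qquad \eta=\frac{\epsilon'}{L(H+1)S^k},\qquad \xi=\frac{\eta}{8A^{2k}L^2}.$$

We work on the event that every estimate is $\xi$-accurate. The true model is then never removed.

**Error decomposition.** Define

$$B_h(o,a)=\mathbb O_{h+1}\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o\mid\cdot))\,\mathbb O_h^\dagger.$$

A trajectory $\tau$ has probability $\pi(\tau)B_H\cdots B_0$, where $\pi(\tau)$ is the product of its action probabilities. Use primes for a model in $\mathcal B_m$, and write

$$B'_H\cdots B'_0-B_H\cdots B_0=\sum_hB'_H\cdots B'_{h+1}(B'_h-B_h)B_{h-1}\cdots B_0 .$$

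For any vector $f$, the policy-weighted sum of $|B'_H\cdots B'_{h+1}f|$ over all futures is at most $\|(\mathbb O'_{h+1})^\dagger f\|_1\le L\|f\|_1$. Also,

$$\pi(\tau_{h-1})B_{h-1}\cdots B_0=\sum_s\mathbb P^\pi(\tau_{h-1},s_{h-1}=s)\,\mathbb O_h\mathbb T_{h-1,a_{h-1}}(\cdot\mid s).$$

Put $\mu_h^\pi(s)=\mathbb P^\pi(s_{h-1}=s)$ and

$$e_h(s)=\sum_{a',o,a}\big\|(B'_h-B_h)(o,a)\,\mathbb O_h\mathbb T_{h-1,a'}(\cdot\mid s)\big\|_1\le2A^{2k}L.$$

It follows that

$$\|\mathbb P'^{\pi}-\mathbb P^\pi\|_1\le L\sum_{h,s}\mu^\pi_h(s)\,e_h(s).\tag{2}$$

**Constraints from the data.** Consider an earlier experiment $(\tilde\pi,h,a',a)$. Let $N_2$ be the joint probability matrix of $(o_h,o_{h-1})$. Let $N_3(o)$ be that of $(o_{h+1},o_{h-1})$ on the event $o_h=o$. Then

$$N_2=\mathbb O_h\mathbb T_{h-1,a'}\,\mathrm{diag}(\mu_h^{\tilde\pi})\,\mathbb O_{h-1}^\top,\qquad N_3(o)=B_h(o,a)N_2,$$

and the same holds with primes. Therefore

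$$(B'_h-B_h)N_2=B'_h(N_2-N'_2)+(N'_3-N_3).$$

Summed over $o$, the entrywise $\ell_1$ norm of the right side is at most $4L\xi$. Multiply on the right by $(\mathbb O_{h-1}^\dagger)^\top$ and sum over $a',a$. This gives

$$\sum_s\mu^{\tilde\pi}_h(s)\,e_h(s)\le4A^{2k}L^2\xi=\eta/2.\tag{3}$$

**Number of iterations.** In each iteration, one of the two selected models has $\ell_1$ error above $\epsilon'$ under $\pi$. By (2), some pair $(h,s)$ has $\mu^\pi_h(s)e_h(s)>\eta$. Thus $\mu_h^\pi(s)\ge\xi$. By (3), $\mu_h^\pi(s)$ is also more than twice $\mu_h^{\tilde\pi}(s)$ for every earlier $\tilde\pi$. Hence there are at most $(H+1)S^k(1+\log_2(1/\xi))$ iterations.

Each iteration has at most $(H+1)A^{2k}$ experiments. An experiment is $\xi$-accurate with probability $1-\delta'$ after a constant times $\xi^{-2}(O^{3k}+\log(1/\delta'))$ episodes. A union bound gives the stated episode count.

At termination, each agent's expected reward is known within $H\epsilon'$ under every decentralized policy. The returned policy therefore loses at most $2nH\epsilon'=\epsilon$. $\square$

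## B PROOF OF THEOREM 5.1

### B.1 FROM CIRCUITS TO INSTANCES

A *wire* holds a value from a finite set and is located at one agent. A *program* is a fixed sequence of steps. In each step, either one wire moves along an edge of $G$, or one agent applies a *gate*. A gate is a stochastic matrix that consumes some of the agent's wires and creates new ones. It may depend on the agent's action.

After each step, every live wire is independently *sensed*. A sensing is given by nonnegative matrices $E_o$ whose sum $E$ is stochastic. With probability $E_o(x',x)$, it turns the value $x$ into $x'$ and emits $o$. We regard it as consuming one wire and creating another. Gates and sensings are both called *operations*.

A program defines an instance on $G$ as follows.

- An agent's state lists, for each wire it holds, the pair $(x,x')$ from the latest sensing, where $E(x',x)>0$.
- For each such wire, the agent observes $o$ with probability $E_o(x',x)/E(x',x)$.

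The transition factorizes over $G$, because only one agent applies a gate in each step. An agent's sensor is the tensor product of the sensors of its wires.

**Parameters.** Let $\ell$ be sufficiently large and let $\rho\le\ell^{-20}$. Put

$$R=\lfloor(\ell-1)/4\rfloor,\quad w=4R+1,\quad b=\lceil R\ln(1/\rho)\rceil,\quad \kappa=\rho^{-4},\quad\gamma=\rho^{10}.$$

Take a walk with $\ell$ distinct vertices. Rename the first $w$ of them $1,\dots,w$, in order of first visit. For $i<i'$, a wire can move from $i$ to $i'$ in fewer than $\ell$ steps.

The program in Section B.5 has at most $N=O(\ell^5\ln(1/\rho))$ steps and operations. For large $\ell$, we therefore have

$$b\le N\le\tfrac14\rho^{-1/2}.\tag{4}$$

### B.2 TWO COORDINATE SYSTEMS

A *marked wire* holds a pair $(\lambda,z)$, consisting of a tag $\lambda\in\{\varnothing,0,1\}$ and a sign $z\in\{\pm1\}$. It is *untagged* if $\lambda=\varnothing$.

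Each marked wire $e$ has two weights $t^0_e,t^1_e$. Their base values are:

- for a *share*, $t^0=t^1=\rho^2$;
- for a *broom of type* $\beta\in\{0,1\}$, $t^\beta=\rho$ and $t^{1-\beta}=\rho^3$.

Number the operations chronologically. If operation $j$ creates the wire, multiply its base weights by $(1-2\rho)^j$. By (4), this factor lies in $[\frac12,1]$.

In $\mathbb R^6$, let

$$u_\lambda=\tfrac12(\delta_{\lambda,+}+\delta_{\lambda,-}),\qquad v_\lambda=\tfrac12(\delta_{\lambda,+}-\delta_{\lambda,-}).$$

Attach a formal Boolean variable $c_e$ to the wire. For a mode $g\in\{0,1\}$, write $y^g_e=\mathbf 1\{c_e\ne g\}$. Consider the direct sum of $\mathrm{span}\{u_\lambda\}$, the space of functions of $c_e$, and one extra direction $\star$. Define an isomorphism $\Gamma^g_e$ from $\mathbb R^6$ to this space by

$$u_\lambda\mapsto u_\lambda,\qquad v_\varnothing\mapsto1,\qquad v_g\mapsto y^g_e/t^g_e,\qquad v_{1-g}\mapsto\star .$$

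The change of coordinates $M_e=(\Gamma_e^1)^{-1}\Gamma_e^0$ fixes $v_\varnothing$ and every $u_\lambda$. It sends $v_1$ to $v_0$, and $v_0$ to $(v_\varnothing-t^1_ev_1)/t^0_e$. Consequently:

- **(M1)** $M_e$ fixes both untagged point masses.
- **(M2)** $M_e$ preserves the sum of coordinates.
- **(M3)** $\|M_e\|_1$ and $\|M_e^{-1}\|_1$ are at most $1+4\rho^{-3}\le\kappa$.

We write $M_{\rm in}$ and $M_{\rm out}$ for the tensor products over the inputs and outputs of an operation.

Consider a gate on marked wires with $q\ge1$ outputs. We specify it by two objects:

- a stochastic matrix $P$ from input tag vectors to output tag vectors;
- a linear map $\Psi$ from functions of the input variables to functions of the output variables.

The products $\prod_{e:\lambda_e=g}y^g_e/t^g_e$, indexed by tag vectors with entries in $\{\varnothing,g\}$, form a basis of each function space. Let $Q^g$ be the matrix of $\Psi$ in these bases, extended by zero to all other tag vectors. Set

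$$T^g(\lambda',z'\mid\lambda,z)=2^{-q}\Big[P(\lambda'\mid\lambda)+Q^g(\lambda'\mid\lambda)\prod_ez_e\prod_ez'_e\Big].\tag{5}$$

**Lemma B.1.** *Suppose that $|Q^g|\le P$ entrywise for both $g$. Then $T^0$ and $T^1$ are stochastic, the tags evolve by $P$ in both modes, and $T^1M_{\rm in}=M_{\rm out}T^0$.*

*Proof.* Nonnegativity is immediate. Summing (5) over $z'$ gives $P$.

The matrix $T^g$ acts as $P$ on tensor products of $u$'s and as $Q^g$ on tensor products of $v$'s. It annihilates products that contain both kinds. Hence $\Gamma^g_{\rm out}T^g(\Gamma^g_{\rm in})^{-1}$ acts as $P$ on products of $u$'s, as $\Psi$ on products of functions, and as zero on all other basis tensors. This description does not depend on $g$.

If there are no inputs, $\Gamma^g_{\rm out}T^g$ is the vector $P+\Psi1$, which again does not depend on $g$. $\square$

### B.3 THE GATES

**Source.** On action $a\in\{0,1\}$, this gate creates one share, with weights $t^0=t^1=t$. Take

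$$P(\varnothing)=1-2t,\qquad P(0)=P(1)=t,\qquad \Psi1=(1-2t)\mathbf 1\{c=a\}.$$

Then $|Q^g(g)|\le t$ and $Q^g(\varnothing)=(1-2t)\mathbf 1\{a=g\}$, so Lemma B.1 applies. An untagged output has sign $+1$ if $a=g$, and a uniform sign otherwise.

**New broom.** This gate creates an untagged broom with sign $+1$. It has $P(\varnothing)=1$ and $\Psi1=1$.

**Sweep.** This gate maps a broom $B$ of type $\beta$ and a share $W$ to a broom of the same type and a share. For $\beta=0$, take

$$(\Psi F)(c_B,c_W)=F(c_B\vee c_W,\ c_B\wedge c_W).$$

**Retirement.** This gate maps a broom of type $\beta$ to two shares $W_1,W_2$. For $\beta=0$, take $(\Psi F)(c_1,c_2)=F(c_1\vee c_2)$.

For $\beta=1$, exchange $\vee$ and $\wed$ in both definitions, where $\wed$ denotes AND.

If $g=\beta$, the sweep acts as

$$1\mapsto1,\qquad y_B\mapsto y_B+y_W-y_By_W,\qquad y_W\mapsto y_By_W,\qquad y_By_W\mapsto y_By_W.$$

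If $g\ne\beta$, the roles of $B$ and $W$ are exchanged. Retirement sends $y_B$ to $y_1+y_2-y_1y_2$ if $g=\beta$, and to $y_1y_2$ otherwise.

In both gates, $Q^g$ sends the all-untagged vector to the all-untagged vector with coefficient $1$. The table bounds the absolute values of all other nonzero entries. A tag vector is named by the wires that carry tag $g$.

| Gate | Mode | Bounds |
|---|---|---|
| Sweep | $g=\beta$ | $B\to B$: $1-2\rho$; $B\to W$: $\rho$; $B\to BW$: $\rho^2$; $W\to BW$: $\rho$; $BW\to BW$: $1$ |
| Sweep | $g\neq\beta$ | $W\to W$: $1-2\rho$; $W\to B$: $\rho$; $W\to BW$: $\rho^3$; $B\to BW$: $\rho^2$; $BW\to BW$: $1$ |
| Retirement | $g=\beta$ | $B\to W_1$: $\rho$; $B\to W_2$: $\rho$; $B\to W_1W_2$: $\rho^3$ |
| Retirement | $g\ne\beta$ | $B\to W_1W_2$: $\rho$ |

These bounds use the fact that each output's scaling factor is at most $1-2\rho$ times that of each input. Every column of $|Q^g|$ thus has sum at most one.

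We can now define $P$ for both gates. Suppose that some input is tagged and all tags present equal $g$. Give each output vector containing a tag the probability $|Q^g|$, and put the remaining mass on the all-untagged vector. Send every other input vector to the all-untagged vector. Then $|Q^g|\le P$ for both $g$.

On untagged inputs, both gates output untagged wires whose signs are uniform subject to preserving the product.

### B.4 THE SENSORS

**Lemma B.2.** *Every sensing of a marked wire can be defined, with 26 hidden pairs and 52 symbols, so that:*

1. *$E^1_oM_{\rm in}=M_{\rm out}E_o^0$ for every symbol $o$;*
2. *untagged values are unchanged, and a tag changes with probability at most $2\rho$;*
3. *on an untagged wire, the emitted symbol is within $26\rho^2$ of uniform in total variation;*
4. *the sensor has $\sigma_{\min}\ge\rho^{19}$ in both modes.*

*Proof.* Let $E^g$ be the gate (5) with $\Psi$ the identity, $P(\varnothing\mid\varnothing)=1$, and

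$$P(\lambda'\mid\lambda)=(1-2\rho)\mathbf 1\{\lambda'=\lambda\}+2\rho/3\qquad(\lambda\ne\varnothing).$$

Since $0\le Q^g(g\mid g)\le1-2\rho$, Lemma B.1 applies and item 2 holds.

The support of $E^g$ consists of the two untagged diagonal entries and all 24 entries in the tagged columns. Each of these entries is at least $\rho/3$. Let $\mathcal T$ be the space of matrices supported on these 26 positions, and let $U_p$ be its matrix units.

Let $\mathcal C_0$ be the identity on $\mathcal T$, and let $\mathcal C_1(U)=M_{\rm out}UM_{\rm in}^{-1}$. By (M1), $\mathcal C_1$ maps $\mathcal T$ onto itself. Define

$$E^g_{(p,\pm)}=E^g/52\pm\gamma\,\mathcal C_g(U_p).$$

By (M3), the entries of the second term have magnitude at most $\gamma\kappa^2=\rho^2\le\rho/156$. These matrices are therefore nonnegative. They sum to $E^g$ and satisfy items 1 and 3.

For item 4, take $f\in\mathbb R^{26}$. Let $F\in\mathcal T$ be its entrywise quotient by $E^g$, so that $\|F\|_F\ge\|f\|_2$. The coordinates $(p,+)$ and $(p,-)$ of $\mathbb Of$ differ by $2\gamma\langle\mathcal C_g(U_p),F\rangle$. By (M3), $\mathcal C_g^{-1}$ has norm at most $6\kappa^2$ with respect to the Frobenius norm. Hence

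$$\|\mathbb Of\|_2\ge\sqrt2\,\gamma\,\|\mathcal C_g^*F\|_F\ge\frac{\sqrt2\,\gamma}{6\kappa^2}\|f\|_2\ge\rho^{19}\|f\|_2.\qquad\square$$

We also use *plain wires*, which hold only a sign. Sensing leaves the sign unchanged. It displays the sign with probability $\gamma$ and emits a blank otherwise, so $\sigma_{\min}\ge\gamma$.

### B.5 THE HARD INSTANCES

**One block.** A *block in mode $g$* begins with a source at agent 1, controlled by that agent's current action. It then performs $R$ rounds. Each round is a pass of type 0 followed by a pass of type 1.

Suppose that agents $1,\dots,r$ hold one share each. A *pass of type $\beta$* proceeds as follows.

1. Create a broom of type $\beta$ at agent 1.
2. Move it through agents $1,\dots,r$, applying the sweep once to each share.
3. Retire it at agent $r+1$, and move one of the two new shares to agent $r+2$.

At the end of the block, agents $1,\dots,w$ hold one share each.

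Fix $I\subsetneq[w]$. The block's *view* $\omega$ consists of all symbols emitted by its marked wires and the final signs of the shares in $I$. Let $Z$ be the product of all $w$ final signs. For source action $a$, write

$$p^g(\omega\mid a)=\mathbb P(\text{view}=\omega),\qquad q^g(\omega\mid a)=\mathbb E[Z\,\mathbf 1\{\text{view}=\omega\}].$$

**Lemma B.3.** *For every block and every $a$:*

1. *$\|p^1(\cdot\mid a)-p^0(\cdot\mid a)\|_1\le2\kappa^{|I|}\rho^{R/2}$;*
2. *if $a=g$, then $\mathbb P(Z=1)\ge1-2\rho^2$;*
3. *if $a\ne g$, then $\|q^g(\cdot\mid a)\|_1\le\frac12$.*

*Proof.* We first show that tags rarely survive. Call an operation *exceptional* if it is a sensing that changes a tag, or a sweep that puts a tag on an untagged broom. Given the past, each operation is exceptional with probability at most $2\rho$.

Consider a round with no exceptional operation. Both brooms stay untagged. By the table, the pass of type $\beta$ removes every tag $\beta$ and creates no tags. The round therefore ends with no tags.

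After the source, tags never arise from untagged inputs. By (4), it follows that

$$\mathbb P(\text{some final share is tagged})\le(2N\rho)^R\le\rho^{R/2}.\tag{6}$$

For a sequence $\mathbf o$ of symbols emitted by marked wires, let $\nu^g(\mathbf o)\in(\mathbb R^6)^{\otimes w}$ list the joint probabilities of $\mathbf o$ and the final share values. Lemmas B.1 and B.2 give the exact identity

$$\nu^1(\mathbf o)=\Big(\bigotimes_{i\le w}M_i\Big)\nu^0(\mathbf o),$$

where $M_i$ belongs to the final share at agent $i$. By (M2), we may sum out the shares outside $I$ to obtain

$$\nu^1_I(\mathbf o)-\nu^0_I(\mathbf o)=\Big(\bigotimes_{i\in I}M_i-\mathrm{Id}\Big)\nu^0_I(\mathbf o).$$

By (M1), this operator annihilates every untagged configuration. By (M3), its norm is at most $2\kappa^{|I|}$. Sum over $\mathbf o$, apply (6) and discard the tags. This proves item 1.

With probability at least $1-2\rho^2$, the source is untagged. In that case no tag ever appears, and $Z$ equals the source's sign. This proves item 2.

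If also $a\neq g$, the source's sign is uniform. By induction over the sweeps and retirements, the final signs are then independent and uniform. Lemma B.2 now shows that $(\omega,Z)$ is within $2\rho^2+26N\rho^2\le\frac14$, in total variation, of a pair in which $Z$ is uniform and independent of $\omega$. This proves item 3. $\square$

**The full program.** For a password $\mathbf g\in\{0,1\}^b$, the program has three phases.

1. Each agent $i\le w$ creates a plain wire, its *accumulator*, with value $+1$. For each pair $i<i'$, agent $i$ draws a uniform sign, called a *mask*, and sends it to $i'$ on a plain wire. Both agents multiply their accumulators by it.
2. For $j=1,\dots,b$, run a block in mode $g_j$, and let $a_j$ be its source action. After the block, each agent multiplies its accumulator by its share's sign and discards the share, including its tag.
3. A plain wire visits agents $1,\dots,w$ and multiplies their accumulators. In the last step, the product $Y$ is displayed without noise. The only reward is $\mathbf 1\{Y=1\}$.

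The masks cancel, so $Y=Z_1\cdots Z_b$, where $Z_j$ is the sign product of block $j$.

The program has $O(b\ell^3)$ steps and $O(\ell)$ live wires, which justifies the bound on $N$. An agent holds at most three wires at a time. Hence

$$S\le26^3,\qquad O\le52^3,\qquad \sigma_{\min}(\mathbb O_{h,m})\ge\rho^{57}.\tag{7}$$

By Lemma B.3, playing $a_j=g_j$ for all $j$ gives value at least $1-2b\rho^2\ge0.99$. Only agent 1 has a choice of action. Every $\frac18$-locally optimal policy therefore has value at least $0.86$.

### B.6 INDISTINGUISHABILITY

Let $\mathbb P^\pi_{\mathbf g}$ be the law of the observations and actions in one episode.

**Lemma B.4.** *For every policy $\pi$, including centralized ones, there is a law $\mathbb P^\pi_*$ that does not depend on $\mathbf g$ and under which $Y$ is uniform, such that*

$$\mathbb E_{\mathbf g}\,\mathrm{TV}(\mathbb P^\pi_{\mathbf g},\mathbb P^\pi_*)\le\rho^{R/4}$$

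*for uniformly random $\mathbf g$.*

*Proof.* Draw in advance all the coins that decide whether plain wires are displayed. Let $I$ contain the owner of every accumulator displayed in phases 1 and 2, and both endpoints of every displayed mask. Then

$$\mathbb E\,\kappa^{|I|}\le(1+\gamma\kappa^2)^N\le2,\qquad \mathbb P(I=[w])\le2\kappa^{-w}.\tag{8}$$

Condition on these coins, on the policy's random seed and on all masks with an endpoint in $I$. Suppose that $I\neq[w]$.

Everything observed in phases 1 and 2 is a function of the block views $\omega_1,\dots,\omega_b$. In particular, $a_j$ is a function of $\omega_1,\dots,\omega_{j-1}$.

The masks with both endpoints outside $I$ are independent of these views and of all shares. They make the final accumulators outside $I$ uniform subject to their product. That product is determined by $Y$ and the accumulators in $I$. Thus the whole episode can be simulated from $(\omega_1,\dots,\omega_b,Y)$ without knowing $\mathbf g$.

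The law of this tuple is

$$\frac12\prod_jp_j^{g_j}(\omega_j\mid a_j)+\frac Y2\prod_jq_j^{g_j}(\omega_j\mid a_j).$$

Define $\mathbb P_*^\pi$ by applying the same simulation to $\frac12\prod_jp_j^0(\omega_j\mid a_j)$. If $I=[w]$, use any fixed law with uniform $Y$.

Change the factors $p_j$ one at a time. By Lemma B.3, the two products of $p$'s differ by at most $2b\kappa^{|I|}\rho^{R/2}$ in $\ell_1$.

For the second term, sum over $\omega_b,\omega_{b-1},\dots,\omega_1$ in turn. For either value of $a_j$, one of $q_j^0,q_j^1$ has norm at most $\frac12$ and the other has norm at most $1$. Therefore

$$\mathbb E_{\mathbf g}\sum_{\omega_1,\dots,\omega_b}\prod_j|q_j^{g_j}(\omega_j\mid a_j)|=\sum_{\omega_1,\dots,\omega_b}\prod_j\frac{|q_j^0(\omega_j\mid a_j)|+|q_j^1(\omega_j\mid a_j)|}2\le(3/4)^b.$$

Now remove the conditioning. By (8), the average total variation distance is at most

$$2\kappa^{-w}+2b\rho^{R/2}+\tfrac12(3/4)^b\le\rho^{R/4}.$$

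The last inequality uses (4) and $(3/4)^b\le\rho^{R/4}$. $\square$

Consider a learner that uses $K$ episodes, and let it play its output policy in episode $K+1$. Compare its transcript with a reference transcript in which each episode is drawn from $\mathbb P_*^{\pi_t}$, where $\pi_t$ is the policy chosen for that episode.

Couple the two transcripts until their first disagreement. Their total variation distance is then at most

$$\sum_{t\le K+1}\mathbb E_*\,\mathrm{TV}(\mathbb P^{\pi_t}_{\mathbf g},\mathbb P^{\pi_t}_*).$$

The reference transcript is independent of $\mathbf g$. By Lemma B.4, the value of the output policy, averaged over $\mathbf g$, is at most $\frac12+(K+1)\rho^{R/4}$.

A successful learner has average value at least $\frac34\cdot0.86>\frac58$. Hence

$$K+1\ge\tfrac18\rho^{-R/4}.\tag{9}$$

Take $\rho=X^{-1/57}$ and $S_0=52^3$, and append idle steps to reach horizon $H$. For sufficiently large $C$, (7) and (9) prove part (a).

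### B.7 MAKING THE REVEALING PARAMETER CONSTANT

The next lemma enlarges the hidden state so that the sensor becomes well conditioned, while giving the learner no additional information.

**Lemma B.5.** *Let $\mathbb O^0,\mathbb O^1$ be sensors on $\mathcal X\subseteq\{0,1\}^r$, with a common alphabet and $\sigma_{\min}\ge\alpha$. There exist*

- *distributions $\phi_x$, $x\in\mathcal X$, with disjoint supports on a larger state set,*
- *sensors $\tilde{\mathbb O}^0,\tilde{\mathbb O}^1$ on that set, and*
- *a single stochastic matrix $J$,*

*such that, for both $g$ and all $x$,*

$$\tilde{\mathbb O}^g\phi_x=J\,\mathbb O^g(\cdot\mid x),\qquad\sigma_{\min}(\tilde{\mathbb O}^g)\ge6^{-r}/10.$$

*The new state and observation sets have size $O_r(\alpha^{-4r})$.*

*Proof.* Take a complete 16-ary tree of depth $D$, and define a sensor $\Lambda$ on its nodes. A leaf emits itself. Any other node emits itself with probability $\frac13$ and a uniformly random child otherwise. The diagonal entries are at least $\frac13$, and the off-diagonal part has spectral norm $\frac16$. Thus $\sigma_{\min}(\Lambda)\ge\frac16$.

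Give level $j<D$ total weight $2^j$, and level $D$ total weight $2^D/3$, spread uniformly within each level. Let $\psi_0$ and $\psi_1$ be the normalized restrictions of these weights to the even and odd levels.

Before normalization, both restrictions have images under $\Lambda$ that put weight $2^j/3$ uniformly on each level $j\ge1$. The even one also puts weight $\frac13$ on the root. Hence $\Lambda\psi_0\ge(1-2^{-D})\Lambda\psi_1$ entrywise.

Let $\phi_x=\bigotimes_i\psi_{x_i}$, and take the union of their supports as the new state set. Choose the least $D$ for which $\zeta:=r2^{-D}\le\alpha2^{-r-1}$. This gives the stated sizes. With $\nu=(\Lambda\psi_1)^{\otimes r}$, there are distributions $\chi_x$ such that

$$\Lambda^{\otimes r}\phi_x=(1-\zeta)\nu+\zeta\chi_x.$$

Let $\bar\chi$ be the average of the $\chi_x$. Add a new symbol $*$ and put

$$\Lambda'=\tfrac13\big(\Lambda^{\otimes r}+\bar\chi\mathbf 1^\top+\delta_*\mathbf 1^\top\big).$$

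Since $\Lambda^{\otimes r}f=3(\Lambda'f)_{\ne*}-3(\Lambda'f)_*\,\bar\chi$, we have $\sigma_{\min}(\Lambda')\ge6^{-r}/5$.

For each $g$, define

$$J_g(\cdot\mid o)=\tfrac13\Big[(1-\zeta)\nu+(1+\zeta)\bar\chi+\delta_*+\zeta\sum_x(\chi_x-\bar\chi)\,(\mathbb O^g)^\dagger(x,o)\Big].$$

The last term in the bracket has sum zero. It is bounded entrywise in absolute value by $2^{r+1}\zeta\bar\chi/\alpha\le\bar\chi$. So $J_g$ is stochastic. Moreover, $J_g\mathbb O^g(\cdot\mid x)=\Lambda'\phi_x$.

Let $J$ draw a uniform bit $g'$ and output it together with a sample from $J_{g'}$. At a state in the support of $\phi_x$, let $\tilde{\mathbb O}^g$ also output a uniform bit $g'$. It accompanies this bit with a sample from $\Lambda'$ if $g'=g$, and with a sample from $J_{g'}\mathbb O^g(\cdot\mid x)$ otherwise.

The required identity holds by construction. The rows of $\tilde{\mathbb O}^g$ with $g'=g$ form $\frac12\Lambda'$, which gives the singular value bound. $\square$

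**Proof of part (b).** At each step, an agent's sensor depends on at most one password bit. Apply Lemma B.5, with $r=15$ and $\alpha=\rho^{57}$, to every sensor except the noiseless display of $Y$.

Whenever the original instance draws a local state $x$, the new instance draws an enlarged state from $\phi_x$. Later transitions read only $x$. The new instance is factored over $G$, and it satisfies Assumption 3.1 with $\alpha_0=6^{-15}/10$.

Its observations can be simulated from the original ones through the matrices $J$, which do not depend on $\mathbf g$. Open-loop policies keep their values. Therefore (9) still holds.

The new alphabets have size at most $\rho^{-C'}$ for an absolute constant $C'$. Taking $\rho=X^{-1/C'}$ proves part (b). $\square$

## C REMAINING PROOFS

### C.1 PROOF FOR PROPOSITION 5.1

Choose an agent with $d$ parents, and make all sensors noiseless. The parents start in a uniform configuration $u\in[S]^d$ and never change state. Let $b=\lceil d\log_2S\rceil$.

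The chosen agent is the only one with a choice of action. It starts at $s_1=1$ and moves by

$$s_{j+1}=s_j\,F_j(u,a_j),\qquad j=1,\dots,b,$$

where $F_j(u,a)\in\{\pm1\}$. The reward is $\mathbf 1\{s_{b+1}=1\}$.

Draw $\mathbf g\in\{0,1\}^b$ uniformly. Independently for each $u$, draw the table entries uniformly subject to $\prod_jF_j(u,g_j)=1$. Playing $\mathbf g$ has value $1$, so every $\frac18$-locally optimal policy has value at least $\frac78$.

Let the learner play its output policy in episode $K+1$. For each $u$, the table entries are independent and uniform unless all of $F_1(u,g_1),\dots,F_b(u,g_b)$ are queried. The transcript can therefore be coupled to one with independent uniform increments, until either a configuration $u$ repeats or the sequence $\mathbf g$ is played.

The reference transcript is independent of $\mathbf g$. The coupling thus fails with probability at most

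$$\frac{(K+1)^2}{2S^d}+\frac{K+1}{2^b}\le\frac{2(K+1)^2}{S^d}.$$

The reference has expected reward $\frac12$. A successful learner has expected reward at least $\frac34\cdot\frac78>\frac58$. Hence $K+1\ge S^{d/2}/4$. $\square$

### C.2 PROOF FOR THEOREM 3.1

Proposition 3.1 and Theorem 4.1 show that statement 1 implies statement 2. Statement 2 implies statement 3, which implies statement 4.

Suppose that statement 1 fails. By Proposition 3.1 and (1), either $\ell(G)$ or $d(G)$ is unbounded on $\mathcal G$. For $G\in\mathcal G$, take

$$X=\lceil n^C\rceil,\qquad S=O=X,\qquad H=X^2,\qquad A=2,\qquad\alpha=\alpha_0.$$

Statement 4 would give $K^{\rm loc}_G\le X^{O(1)}$ uniformly over $\mathcal G$. If $\ell$ is unbounded, this contradicts Theorem 5.1(b). If $d$ is unbounded, it contradicts Proposition 5.1, whose noiseless sensors also satisfy Assumption 3.1 with $\alpha_0$. $\square$
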